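\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\top}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\St}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
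\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\zs}{z_{\mathrm s}}
\newcommand{\zl}{z_{\mathrm l}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}

\title{The exact pointwise minimax constant\\ under a multi-index constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation at a point of a regression function $F(x)=f(\Theta x)$ on $\RR^d$, where both the anisotropic H\"older link $f$ and the $m$ orthonormal rows of $\Theta$ are unknown. Serdyukova (2026) obtained a lower bound of order $(n^{-1}\ln n)^{\gamma/(2\gamma+1)}$, where $\gamma$ is the effective smoothness, and left its sharpness open for $m\ge2$. We show that this rate is attained for every $m\le d$ and every smoothness, with explicit upper and lower constants that differ by a factor less than two. When no smoothness index is an integer, we determine the exact asymptotic constant for all $m\le d$. It is the value of a variational problem in which a hidden bump rotates over a visible background, and the background restricts the available rotations. For a single index it reduces to an optimal recovery constant. For a range of two-index models we obtain a different, strictly larger, closed form in every dimension. The noise need not be Gaussian.
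\end{abstract}

%% =====================================================================
\section{Introduction}
%% =====================================================================

A minimax lower bound leaves two questions: whether its rate can be attained, and what the leading constant is. We address both for the multi-index regression model
\begin{equation}\label{eq:model}
Y_i=F(X_i)+\eps_i,\quad i=1,\ldots,n,\qquad F(x)=f(\Theta x),\quad x\in\RR^d.
\end{equation}
Here $\Theta$ has $m\le d$ orthonormal rows, and $f$ has H\"older smoothness $\bbeta=(\beta_1,\ldots,\beta_m)$ and radius $L$. Writing $\FF_{m,d}(\bbeta,L)$ for the class of such $F$, we fix $t\in\RR^d$ and $r\ge1$ and study
\[
\cR_n=\inf_{\tilde F}\ \sup_{F\in\FF_{m,d}(\bbeta,L)}\big(\EE_F|\tilde F(t)-F(t)|^r\big)^{1/r}.
\]
The relevant normalization is
\[
\psi_n=L^{1/(2\gamma+1)}(n^{-1}\ln n)^{\alpha},\qquad \gamma^{-1}=\sum_{k=1}^m\beta_k^{-1},\qquad \alpha=\frac{\gamma}{2\gamma+1}.
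\]

On ordinary H\"older classes, $\psi_n$ is the rate for the sup-norm loss. The exact constant for that problem was found by \citet{Kor93}, identified with an optimal recovery problem by \citet{Don94}, and extended to anisotropic classes by \citet{Ber04}.

At a single point, the logarithm comes from the unknown directions. For $m=1$, upper bounds of order $\psi_n$ were given by \citet{GL08} in white noise and by \citet{LS14} in bivariate regression; the latter paper also has the lower bound. \citet{GL09} obtained sup-norm rates for additive multi-index functions in white noise, and \citet{LR20} treated an unknown rotation in a bivariate density model. The theory of linear functionals on finite unions of convex sets \citep{CL04,JN18} is also related, but it does not give asymptotically exact risks. The closest work is \citet{Ser26}. She proved that $\cR_n\ge\varkappa\psi_n$ for some $\varkappa>0$ whenever $m<d$ or the $\beta_k$ are not all equal, and asked for matching upper bounds when $m\ge2$.

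We prove two results. Theorem~\ref{th:all} shows that $\psi_n$ is the minimax rate in all these cases. It locates the constant within a factor $2^{1/(2\gamma+1)}$, and exactly for $m=1$. Theorem~\ref{th:exact}, the main result, gives the limit of $\cR_n/\psi_n$ for every $m\le d$ and every non-integer smoothness. In general this limit is not the Korostelev--Donoho constant with the number of orientations in place of the number of locations. Proposition~\ref{prop:two} shows this by solving a family of two-index problems explicitly.

The statements are in Section~\ref{sec:results} and the proofs in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} lists what remains open.

%% =====================================================================
\section{Setting and results}\label{sec:results}
%% =====================================================================

\paragraph{Smoothness classes.}
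We order the indices so that $\beta_1\le\cdots\le\beta_m$, and put $l_k=\lceil\beta_k\rceil-1$. Let $D_v$ denote differentiation along a vector $v$. The \emph{$k$-th quotient} of a function $u$ along $v$, at step $\tau>0$, is
\[
\tau^{l_k-\beta_k}\sup_x\big|D_v^{l_k}u(x+\tau v)-D_v^{l_k}u(x)\big|.
\]
For $M\in\RR^{q\times m}$, let $\cH(M)$ consist of the continuous $u:\RR^q\to\RR$ whose $k$-th quotient along the $k$-th column of $M$ exists and is at most $1$, for all $k$ and $\tau$. Put $\cH=\cH(I_m)$. We write $\St_{q,d}$ for the $q\times d$ matrices with orthonormal rows, and call the elements of $\St_{d,d}$ \emph{frames}. The following classes are those of \citet{Ser26}.

\begin{definition}
$\HH_m(\bbeta,L)$ is the set of $f\in L\cH$ whose derivatives $D_{e_k}^lf$, $0\le l\le l_k$, $k\le m$, are continuous and bounded by $L$. The class $\FF_{m,d}(\bbeta,L)$ is the set of functions $f(\Theta\,\cdot)$ with $f\in\HH_m(\bbeta,L)$ and $\Theta\in\St_{m,d}$.
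\end{definition}

\paragraph{Assumptions.}
All the $X_i$ and $\eps_i$ are independent, with densities $g$ and $p$ respectively.

\begin{assumption}\label{ass:noise}
We have $p>0$, $\EE\eps_1^2<\infty$, and for some $C_p$ and all small enough $|v_1|,|v_2|$,
\[
\int p(y+v_1)\,p(y+v_2)\,p(y)^{-1}\dd y\le1+C_p|v_1v_2|.
\]
\end{assumption}

This is the noise condition of \citet{Ser26}, together with a second moment that only the upper bounds use. It implies $\|\sqrt{p(\cdot+v)}-\sqrt p\|_2^2\le C_pv^2$. Hence $\sqrt p$ has a derivative in $L_2$, and the Fisher information $\cI=4\|(\sqrt p)'\|_2^2$ is finite and positive.

\begin{assumption}\label{ass:design}
The density $g$ is continuous and positive on an open convex set $\cD\ni t$. If $m<d$, then also $g=0$ outside $\cD$, and $(1+|x|)^jg(x)$ is bounded for every $j$.
\end{assumption}

Gaussian designs are covered, as are uniform designs on convex bodies with $t$ in the interior. For a frame $R$ put
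\[
g_R=\int_{\RR^{d-m}}g\big(t+R(0,y)\big)\dd y,\qquad g_*=\min_Rg_R,
\]
with $g_R=g(t)$ if $m=d$. An affine subspace through $t$ meets $\partial\cD$ in a null set of that subspace. By dominated convergence, the integral is therefore jointly continuous in $R$ and in the base point $t\in\cD$. In particular $g_*>0$.

\paragraph{The constants.}
Put
\[
a_k=2\alpha/\beta_k\quad(k\le m),\qquad a_k=0\quad(m<k\le d),\qquad \cE_0=\sum_{1\le i<k\le d}(a_i-a_k).
\]
We assume throughout that $\cE_0>0$. This excludes only the isotropic case with $m=d$. Let
\[
\omega=\sup\{b(0):b\in\cH,\ \|b\|_2\le1\},\qquad \kappa_0=\omega\,(\cE_0/g_*)^\alpha .
\]
If $\beta_m\le1$, every $b\in\cH$ satisfies $b(z)\ge b(0)-\sum_k|z_k|^{\beta_k}$. The extremal function is then $(\omega-\sum_k|z_k|^{\beta_k})_+$, and integration gives
\begin{equation}\label{eq:omega}
\omega=\Big(\frac{\Gamma(3+1/\gamma)}{2^{m+1}\prod_{k=1}^m\Gamma(1+1/\beta_k)}\Big)^{\alpha}.
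\end{equation}

For $0\le q\le m$ and $c=(c_1\ge\cdots\ge c_q\ge0)$ define
\begin{gather}
s(c)=\frac12\Big(\sum_{k=1}^ma_k-\sum_{i=1}^qc_i\Big),\qquad \mu_j(c)=\sum_{i=1}^j(a_{m-j+i}-c_i)_+,\notag\\
\cE(c)=\cE_0-\sum_{i=1}^q\sum_{k=1}^d(c_i-a_k)_+-(d-m)\min_{0\le j\le q}\big\{\mu_j(c)+(q-j)s(c)\big\}.\label{eq:E}
\end{gather}

\begin{definition}\label{def:kappa}
A \emph{pattern} is a pair $(c,P)$ with $c$ as above, all $c_i>0$, and $P\in\St_{q,d}$. A frame $R$ and a matrix $M\in\RR^{q\times m}$ are \emph{adapted} to it if, for all $i\le q$ and $k\le d$,
\[
(PR)_{ik}=0\ \text{ if }c_i>a_k,\qquad M_{ik}=(PR)_{ik}\ \text{ if }c_i=a_k,\qquad M_{ik}=0\ \text{ if }c_i<a_k.
\]
Let $\kappa$ be the supremum of $\frac12\big(b(0)-b'(0)\big)$ over all patterns, all pairs $(R,M)$ and $(R',M')$ adapted to the same pattern, all bounded uniformly continuous $U:\RR^q\to\RR$, and all $b,b':\RR^m\to\RR$, subject to
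\begin{gather}
U\in\cH(M)\cap\cH(M'),\qquad U\circ M+b\in\cH,\qquad U\circ M'+b'\in\cH,\label{eq:shape}\\
g_R\|b\|_2^2\le\cE(c),\qquad g_{R'}\|b'\|_2^2\le\cE(c).\label{eq:energy}
\end{gather}
\end{definition}

Here primes label a second object and do not denote derivatives. For an adapted frame, the first $i$ rows of $PR$ are orthonormal and supported on $\{k:a_k\ge c_i\}$. Hence $c_i\le a_i$, $s(c)\ge0$ and $\cE(c)\le\cE_0$. The empty pattern $q=0$ has $\cE(c)=\cE_0$ and gives the value $\kappa_0$.

\paragraph{Results.}

\begin{theorem}[Arbitrary smoothness]\label{th:all}
Under Assumptions~\ref{ass:noise} and~\ref{ass:design}, for all $1\le m\le d$, $\bbeta\in(0,\infty)^m$ with $\cE_0>0$, $L>0$ and $r\ge1$,
\[
\kappa_0\le\liminf_{n\to\infty}\frac{\cI^\alpha\cR_n}{\psi_n}\le\limsup_{n\to\infty}\frac{\cI^\alpha\cR_n}{\psi_n}\le2^{1/(2\gamma+1)}\kappa_0 .
\]
For $m=1$ the limit exists and equals $\kappa_0$.
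\end{theorem}

\begin{theorem}[Exact constant]\label{th:exact}
If in addition no $\beta_k$ is an integer, then
\[
\cR_n=\big(\kappa+o(1)\big)\,\cI^{-\alpha}\psi_n,\qquad n\to\infty .
\]
\end{theorem}

\begin{proposition}[Two indices]\label{prop:two}
Let $m=2<d$, and let $g_R$ be independent of $R$, as it is when $g$ is spherically symmetric about $t$. If $\beta_1<\beta_2<1$ and $(4/3)^{1/\beta_2}\ge2(\beta_1+\beta_2)/(\beta_2-\beta_1)$, then, with $\omega$ given by \eqref{eq:omega},
\[
\kappa=\omega\Big(2^{1/\beta_2}\,\frac{d\,(a_1-a_2)}{2g_*}\Big)^{\alpha}>\kappa_0 .
\]
\end{proposition}

\begin{remark}
For a Lipschitz single-index model with $\mathcal N(0,\sigma^2)$ noise, Theorem~\ref{th:all} reads
\[
\cR_n\sim\Big(\frac{(d-1)L\sigma^2\ln n}{g_*n}\Big)^{1/3}.
\]
Proposition~\ref{prop:two} applies, for example, to $\bbeta=(1/15,1/5)$ in every dimension.
\end{remark}

\begin{remark}[Interpretation]
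Let $\delta=n^{-1/2+o(1)}$. A bump with widths $\delta^{a_k}$ has about $\delta^{-\cE_0}$ distinguishable orientations, and hiding it among them gives $\kappa_0$. A bump of the same energy can be taller if it sits in a hollow of a background $U$. A background with widths $\delta^{c_i}$, however, belongs to the class only for some orientations, which accounts for the double sum in \eqref{eq:E}. When $m<d$, the background must also tilt together with the index space. The data detect such a tilt once it exceeds a fraction $\delta^{s(c)}$ of the width of the background. This gives the last term of \eqref{eq:E}, and it is why $d/2$ appears in Proposition~\ref{prop:two}.
\end{remark}

%% =====================================================================
\section{Proofs}\label{sec:proofs}
%% =====================================================================

\subsection{Scaling and smoothing}\label{sec:prelim}

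Constants $C$ do not depend on $n$. Weak convergence means weak-$*$ convergence in $L_\infty$ on compact sets. Put
\[
\delta=L^{-1}\sqrt{\frac{\ln n}{\cI n}},\quad A=L\delta^{2\alpha}=\cI^{-\alpha}\psi_n,\quad h_k=\delta^{a_k},\quad H=\diag(h_1,\ldots,h_d),\quad V=\det H,
\]
and $H_m=\diag(h_1,\ldots,h_m)$. Then
\begin{equation}\label{eq:scale}
A=Lh_k^{\beta_k}\quad(k\le m),\qquad n\cI A^2V=\ln n.
\end{equation}
The columns of $B_R=RH$ are the \emph{edges} of the frame $R$. The first $m$ are \emph{short} and the others \emph{long}, and we split $z=(\zs,\zl)\in\RR^m\times\RR^{d-m}$ accordingly. A \emph{candidate} is a pair $(G,R)$, where $G=f(\Theta\,\cdot)$, $f\in\HH_m(\bbeta,L)$, and the rows of $\Theta$ are the first $m$ columns of $R$. By \eqref{eq:scale}, the $k$-th quotient of $G/A$ along the $k$-th short edge is at most $1$. Along long edges $G$ is constant.

Fix $\phi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\ldots,l_m$. Its norm $\|\phi\|_1$ can be taken arbitrarily close to $1$: start from a probability density concentrated near $0$, and cancel its small moments with fixed functions dual to the monomials. Set
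\[
Q_vu(x)=\int u(x+\xi v)\phi(\xi)\dd\xi,
\]
and for a matrix $K$ let $Q_K$ be the product of the $Q_v$ over its columns. If the $k$-th quotient of $u$ along $v$ is at most $1$, Taylor's formula gives, for all $\theta>0$,
\begin{equation}\label{eq:taylor}
\|u-Q_{\theta v}u\|_\infty\le C\theta^{\beta_k},\qquad \|D_v^{l_k+1}Q_{\theta v}u\|_\infty\le C\theta^{\beta_k-l_k-1}.
\end{equation}
In particular, functions in $\cH\cap L_2$ are bounded and uniformly continuous, and $\omega<\infty$. By dilation,
\begin{equation}\label{eq:recovery}
|b(0)|\le\omega\,\lambda^{1/(2\gamma+1)}\|b\|_2^{2\alpha}\qquad\text{for }b\in\lambda\cH.
\end{equation}

We use the standard interpolation inequalities on lines. When the quotients are bounded, a bound on the function bounds its derivatives up to order $l_k$, and uniform convergence of functions implies uniform convergence of these derivatives. It follows that bounds on quotients pass to continuous weak limits, also along converging directions. To see this, mollify with a probability density, pass to the limit, and remove the mollifier.

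Finally, for fixed $M,M'$ and a triple $(U,b,b')$, let $\fq(\tau)$ be the largest of the quotients at step $\tau$ that occur in \eqref{eq:shape}. It is a convex function of the triple. This yields the following principle, in the spirit of Mazur's lemma.

\medskip\noindent\emph{Averaging.} Suppose that a sequence of triples has $\fq\le C$, and that the sets $\{\fq>1+\eta\}$ lie in compact subintervals of $(0,\infty)$ which tend to $0$ or to $\infty$. Then some average of arbitrarily late terms has $\fq\le1+2\eta$. Indeed, it suffices to average more than $C/\eta$ terms whose intervals are disjoint.

\subsection{Counting frames}

\begin{lemma}\label{lem:haar}
Let $\Xi$ be uniform on a Stiefel manifold $\St_{q,j}$. For arbitrary reals $x_i,y_k$, let $Z=\{(i,k):x_i>y_k\}$ and $\Xi_Z=(\Xi_{ik})_{(i,k)\in Z}$. Then $\Xi_Z$ has a bounded density near $0$. If $\Xi^*_Z=0$, the part of this law coming from any given neighbourhood of $\Xi^*$ has a density bounded away from zero near $0$.
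\end{lemma}

\begin{proof}
By compactness and the local form of submersions, it suffices to show that $\Xi\mapsto\Xi_Z$ is a submersion at each of its zeros. This means that no nonzero normal vector at such a point is supported on $Z$. A normal vector has the form $N=S\Xi$ with $S$ symmetric. If $N$ is supported on $Z$ and $\Xi_Z=0$, then $S_{ii'}=(N\Xi^\T)_{ii'}$ vanishes unless $x_i>x_{i'}$. By symmetry, $S=0$.
\end{proof}

Let $\cN$ be the set of frames $\exp\Omega$ with $\Omega^\T=-\Omega$ and $|\Omega_{ik}|\le\delta^{|a_i-a_k|}/\ln n$. For $O\in\cN$ we have $H^{-1}OH=I_d+o(1)$. For small $\eta$ and $1\le T\le C\delta^{-\eta}$, Haar probability satisfies
\begin{equation}\label{eq:cell}
\PP(\cN)\ge C^{-1}(\ln n)^{-d^2}\delta^{\cE_0},\qquad \PP\{O:\|B_R^{-1}B_O\|\le T\}\le CT^{d^2}\delta^{\cE_0}.
\end{equation}
The first bound follows from the exponential chart, and the second from Lemma~\ref{lem:haar} with $x=y=a$.

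Fix a maximal set of frames $O$ with disjoint cells $O\cN$, and call it the \emph{net}. It has at most $\delta^{-\cE_0+o(1)}$ elements. To each frame $R$ assign a net frame $\bar R$ whose cell meets $R\cN$. Then $B_R^{-1}B_{\bar R}=I_d+o(1)$ uniformly in $R$.

\begin{lemma}\label{lem:count}
Let $\ell=\diag(\sigma_1,\ldots,\sigma_q)P$ with $P\in\St_{q,d}$ and $q\le m$. Split $\ell B_R=(M_R,N_R)$ into its first $m$ and last $d-m$ columns.

\emph{(a)} Let $\sigma_i\to\infty$ and $\sigma_i=\delta^{-c_i+o(1)}$, where $c_1\ge\cdots\ge c_q\ge0$, and let $P$ be allowed to depend on $n$. The frames with $\|\ell B_R\|\le C$ and $\|N_R\|\le\delta^{s(c)+o(1)}$ give at most $\delta^{-\cE(c)+o(1)}$ distinct net frames $\bar R$.

\emph{(b)} Let $(R^*,M)$ be adapted to a pattern $(c,P)$, let $\sigma_i=\delta^{-c_i}$, and let $\eta>0$ be small. For large $n$ there is a probability measure $\pi$ on the frames with
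\[
\|R-R^*\|\le\eta,\qquad\|M_R-M\|\le\eta,\qquad\|N_R\|\le C\delta^{s(c)+\eta},
\]
such that $\pi\{O:\|B_R^{-1}B_O\|\le\delta^{-\eta}\}\le\delta^{\cE(c)-3d^2\eta}$ for every frame $R$.
\end{lemma}

\begin{proof}
Let $R$ be Haar distributed, and let $\Xi_1$ consist of the last $d-m$ columns of $PR$. By Lemma~\ref{lem:haar}, the density of $\Xi_1$ is bounded above and below near $0$. On $\{\|\Xi_1\|<1\}$, write the first $m$ columns of $PR$ as $(I_q-\Xi_1\Xi_1^\T)^{1/2}\Xi$. By invariance, $\Xi$ is uniform on $\St_{q,m}$ given $\Xi_1$.

Put $M^0=\diag(\sigma)\Xi H_m$ and note that $N_R=\diag(\sigma)\Xi_1$. If $N_R$ is bounded, then $\Xi_1=o(1)$, and expanding the square root gives $M_R=M^0+N_RJ$ with $J=o(1)$. Hence, for bounded $N_R$ and $0<\upsilon\le C$,
\begin{equation}\label{eq:equiv}
N_R=M_RT+O(\upsilon)\text{ for a bounded }T\iff N_R=M^0T+O(\upsilon)\text{ for a bounded }T.
\end{equation}
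The right side says that the columns of $N_R$ lie in a fixed multiple of the zonotope $\mathcal Z=M^0[-1,1]^m+\upsilon[-1,1]^q$. For fixed $\Xi$ with $M^0$ bounded, the set of such $\Xi_1$ has probability of order
\begin{equation}\label{eq:zono}
\Big(\frac{|\mathcal Z|}{\prod_i\sigma_i}\Big)^{d-m},\qquad\text{where}\quad|\mathcal Z|\asymp\max_{0\le j\le q}\upsilon^{q-j}\max\big|j\times j\text{ minors of }M^0\big|.
\end{equation}
Let $Z=\{(i,k):k\le m,\ c_i>a_k\}$.

(a) Every frame in the cell of a counted net frame has $\ell B_R$ bounded, and satisfies \eqref{eq:equiv} with $\upsilon\le\delta^{s(c)+o(1)}$. By Lemma~\ref{lem:haar}, the bound on $M^0$ has probability at most $\delta^{\sum_Z(c_i-a_k)+o(1)}$. On this event $|M^0_{ik}|\le\delta^{(a_k-c_i)_++o(1)}$. Since $x\mapsto x_+$ is nondecreasing and convex, the sum of $(a_k-c_i)_+$ over $j$ entries in distinct rows and columns is at least $\mu_j(c)$. Thus every $j\times j$ minor is at most $\delta^{\mu_j(c)+o(1)}$. By \eqref{eq:zono}, the union of the cells has probability at most $\delta^{\cE_0-\cE(c)+o(1)}$. Now divide by $\PP(\cN)$.

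(b) Let $j$ attain the minimum in \eqref{eq:E}. Write $M^0_{ik}=\delta^{(a_k-c_i)_+}x_{ik}$, so that $x_{ik}=\Xi_{ik}$ off $Z$. For bounded $x$, the minor with rows $1,\ldots,j$ and columns $m-j+1,\ldots,m$ equals $\delta^{\mu_j(c)}(\mathfrak p(x)+o(1))$. Here the polynomial $\mathfrak p$ collects the terms of the determinant with the least exponent, among them the diagonal term.

We claim that $\mathfrak p\ne0$ on a dense subset of the analytic manifold $\{\Xi:\Xi_Z=0\}\times\RR^Z$. Choosing the rows of $\Xi$ in succession exhibits the first factor as a tower of sphere bundles. So the manifold is connected up to changes of sign of rows of $x$, which preserve $|\mathfrak p|$. It is therefore enough to find one point with $\mathfrak p\neq0$.

For each $i\le j$ with $c_i\le a_{m-j+i}$, let row $i$ of $\Xi$ be $e_{m-j+i}$. Give the other rows the unused coordinate vectors in increasing order. Such a row $i$ receives some $e_k$ with $k\le i$, and $c_i\le a_i\le a_k$, so $\Xi_Z=0$. For the remaining $i\le j$ put $x_{i,m-j+i}=\lambda$, and let the other entries on $Z$ vanish. Only the diagonal term has the top degree in $\lambda$, so $\mathfrak p\ne0$ for large $\lambda$. This proves the claim.

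Choose a point with $\mathfrak p\ne0$ close to the point determined by $(R^*,M)$. Consider the event that $(\Xi,x_Z)$ lies in a small neighbourhood of this point, that the columns of $N_R$ lie in $\mathcal Z$ with $\upsilon=\delta^{s(c)+\eta}$, and that $\|R-R^*\|\le\eta/2$. Given $PR$ close to $PR^*$, the last condition has probability bounded away from zero, by homogeneity. By Lemma~\ref{lem:haar} and \eqref{eq:zono}, the event has probability at least $C^{-1}\delta^{\cE_0-\cE(c)+d^2\eta}$. On it, $\|M_R-M\|\le\eta/2$ and $N_R=M_RT+O(\upsilon)$, where $T$ is bounded and can be chosen measurably.

Put $S=H_mT$ and define the frame
\[
\tilde R=R\begin{pmatrix}I_m&-S\\S^\T&I_{d-m}\end{pmatrix}\begin{pmatrix}I_m+SS^\T&0\\0&I_{d-m}+S^\T S\end{pmatrix}^{-1/2}.
\]
Then $\tilde R=R+o(1)$ and $B_R^{-1}B_{\tilde R}=\big(\begin{smallmatrix}I&-T\\0&I\end{smallmatrix}\big)+o(1)$. In particular $M_{\tilde R}=M_R+o(1)$. Moreover,
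\[
N_{\tilde R}=(N_R-M_RT)(I_{d-m}+S^\T S)^{-1/2}=O(\upsilon).
\]
Let $\pi$ be the law of $\tilde R$ given the event. Since $B_{\tilde R}^{-1}B_R$ is bounded, the last assertion follows from \eqref{eq:cell}.
\end{proof}

\subsection{The lower bounds}\label{sec:lower}

\begin{lemma}\label{lem:smooth}
The supremum defining $\omega$ may be restricted to $b\in C_c^\infty$. If no $\beta_k$ is an integer, the supremum defining $\kappa$ may be restricted to $U,b,b'\in C_c^\infty$.
\end{lemma}

\begin{proof}
For $\kappa$, mollify $U,b,b'$ with probability densities of width $\theta\to0$. They converge uniformly, \eqref{eq:energy} is preserved, and $\fq\le3$. By interpolation, $\fq\le1+o(1)$ uniformly on each $[\tau_0,\infty)$. For fixed $\theta$ we have $\fq(\tau)\to0$ as $\tau\to0$, because $\beta_k<l_k+1$. Averaging gives a triple with bounded derivatives of all orders, almost the same value, and $\fq\le1+2\eta$.

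All derivatives of the new $b,b'$ vanish at infinity, since these are mollified $L_2$ functions. Multiplying them by a smooth cut-off with values in $[0,1]$, dilated by a large factor, therefore changes $\fq$ arbitrarily little. Mollifying and cutting off in this way also proves the assertion on $\omega$.

Finally, multiply $U$ by such a cut-off, dilated by $T\to\infty$. Steps larger than some $\tau_1$ are harmless, as all derivatives stay bounded. For $\tau\le\tau_1$, the quotients of $U$ increase by $O(1/T)$. The function $U\circ M+b$ is unchanged on segments of length at most $\tau_1$ that meet $\supp b$, and equals $U\circ M$ on the other segments. The same holds for $M',b'$. A multiplication by a factor close to $1$ restores \eqref{eq:shape}.
\end{proof}

By Lemma~\ref{lem:smooth}, the next lemma gives the lower bounds of both theorems; for Theorem~\ref{th:all} take $q=0$. Its proof refines the rotated-bump construction of \citet{Ser26} by the truncated second moment method \citep[see][]{IS03}.

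\begin{lemma}\label{lem:lower}
For any $\bbeta$, if $U,b,b'\in C_c^\infty$ are admissible in Definition~\ref{def:kappa}, then $\liminf_n\cR_n/A\ge\frac12(b(0)-b'(0))$.
\end{lemma}

\begin{proof}
We may assume $\cE(c)>0$. Denote the first adapted pair by $(R^*,M)$. After multiplying the triple by a factor slightly below $1$, we have $\sup\fq<1$ and $g_{R^*}\|b\|_2^2<E_1<E_2<\cE(c)$ for some $E_1,E_2$. Take $\pi$ and $\ell$ from Lemma~\ref{lem:count}(b), with $\eta$ small. Writing $z=B_R^{-1}(x-t)$, define
\[
F_R(x)=A\big\{U(M_R\zs)+b(\zs)\big\},\qquad F_0(x)=AU(\ell(x-t)),\qquad u_R(x)=Ab(\zs).
\]

\emph{(i) Membership.} For small $\eta$ we have $U\circ M_R+b\in\cH$. Indeed, large steps are harmless as before. On segments of bounded length meeting $\supp b$, replacing $M$ by $M_R$ changes the derivatives by $O(\eta)$. On the other segments only $U$ is involved, and its direction changes by $O(\eta)$. The derivatives of the link of order $l\le l_k$ are $O(Ah_k^{-l})=o(1)$. Hence $F_R\in\FF_{m,d}(\bbeta,L)$ for large $n$.

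\emph{(ii) The tilt of the background is invisible.} If $m=d$, then $F_R=F_0+u_R$. Otherwise put $T=\delta^{-\eta/(2d)}$, so that $\PP(|X-t|>T)=O(n^{-2})$. We have $\ell(x-t)=M_R\zs+N_R\zl$. Hence, on $|x-t|\le T$, the function $F_R-F_0-u_R$ is $O(AT\delta^{s(c)+\eta})$ and is supported on a set of volume $O(T^d\delta^{\sum c_i})$. Since $\delta^{2s(c)+\sum c_i}=V$,
\[
n\,\EE(F_R-F_0-u_R)^2(X)\le C\delta^\eta\ln n+o(1)\to0 .
\]
By Assumption~\ref{ass:noise}, the laws $\PP_{F_R}$ and $\PP_{F_0+u_R}$ are at total variation distance $o(1)$, uniformly in $R$.

\emph{(iii) Size of one likelihood ratio.} Let $Z_R=\dd\PP_{F_0+u_R}/\dd\PP_{F_0}$. For $0<\lambda<1$ and $x_v=p(\cdot-v)/p$,
\begin{equation}\label{eq:renyi}
\int x_v^{1+\lambda}p=1+\big(\tfrac12\lambda(1+\lambda)\cI+o(1)\big)v^2,\qquad v\to0 .
\end{equation}
To verify this, let $k(x)=x^{1+\lambda}-1-(1+\lambda)(x-1)$. The ratio $k(x)/(\sqrt x-1)^2$ is locally bounded and tends to $2\lambda(1+\lambda)$ at $1$. Also, $(\sqrt{x_v}-1)/v$ converges in $L_2(p)$ to a function of squared norm $\cI/4$. Large values of $x_v$ contribute negligibly, because $k(x)=o((x-1)^2)$ at infinity and $\int(x_v-1)^2p\le C_pv^2$.

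Now $n\cI\,\EE u_R^2(X)=(g_R\|b\|_2^2+o(1))\ln n$. For small $\eta$ and $\lambda$, Markov's inequality and \eqref{eq:renyi} give
\begin{equation}\label{eq:trunc}
\PP_{F_0+u_R}\big(Z_R>n^{E_2/2}\big)\le n^{\lambda\{(1+\lambda)E_1-E_2\}/2}\to0 .
\end{equation}

\emph{(iv) Cross terms.} Suppose $\|B_R^{-1}B_O\|>\delta^{-\eta}$. Within $|x-t|\le T$, the supports of $u_R$ and $u_O$ meet inside $t+B_O\{z:|z|\le CT,\ |B_R^{-1}B_Oz|\le CT\}$. This set has volume at most $CVT^d\delta^\eta=CV\delta^{\eta/2}$. By Assumption~\ref{ass:noise},
\[
\EE_{F_0}Z_RZ_O\le\exp\{nC_p\EE|u_Ru_O|(X)\}=1+o(1).
\]

\emph{(v) Conclusion.} Put $\tilde Z=\int Z_R\mathbf 1\{Z_R\le n^{E_2/2}\}\pi(\dd R)$. By \eqref{eq:trunc}, $\EE_{F_0}\tilde Z\to1$. By (iv) and Lemma~\ref{lem:count}(b), for small $\eta$,
\[
\EE_{F_0}\tilde Z^2\le1+o(1)+n^{E_2/2}\delta^{\cE(c)-3d^2\eta}\to1 .
\]
Thus $\int Z_R\,\pi(\dd R)\to1$ in $L_1(\PP_{F_0})$. By (ii), the mixture $\int\PP_{F_R}\pi(\dd R)$ is at total variation distance $o(1)$ from $\PP_{F_0}$. The same is true of the mixture built from $(R',M',b')$. Under the two mixtures, $F(t)$ equals $A(U(0)+b(0))$ and $A(U(0)+b'(0))$ respectively. The triangle inequality gives the claim for $r=1$, and hence for all $r\ge1$.
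\end{proof}

\subsection{The estimator}

We invert two tests. The first is a multiscale residual test of a familiar kind \citep{Nem00,DS01}. The second has a threshold that depends on the number of frames compatible with the candidate being tested.

Fix $\eta\in(0,1)$. Choose bounded open convex sets with $t\in\cD_0$, $\overline{\cD_0}\subset\cD_1$ and $\overline{\cD_1}\subset\cD$, such that $\cD_0$ carries a fraction at least $1-\eta$ of every integral $g_R$. A large bounded part of $\cD$, slightly contracted towards $t$, will do for $\cD_0$.

\paragraph{First test.}
Let $\Pi$ range over the parallelepipeds in $\cD_1$ with vertices in $n^{-1}\mathbb Z^d$. Their number is polynomial in $n$. Put
\[
\|u\|_*=\max_\Pi\frac{|\int_\Pi u|}{\sqrt{V(|\Pi|+V)}},\qquad \hat F_\Pi=\frac1n\sum_{i=1}^n\frac{\mathbf 1_\Pi(X_i)}{g(X_i)}\,[Y_i-\EE\eps_1]_{\tau_\Pi},
\]
where $[\cdot]_\tau$ is truncation to $[-\tau,\tau]$ and $\tau_\Pi^2=n(|\Pi|+V)/\ln n$. A candidate $(G,R)$ passes if
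\[
\Big|\hat F_\Pi-\int_\Pi G\Big|<C_0A\sqrt{V(|\Pi|+V)}\qquad\text{for all }\Pi.
\]
The bias of $\hat F_\Pi$ is $O(|\Pi|/\tau_\Pi)$. Its summands are $O(\tau_\Pi)$ and have variance $O(|\Pi|)$. By Bernstein's inequality and \eqref{eq:scale}, we can choose $C_0$ so that the true candidate fails with probability at most $n^{-r}$.

\begin{lemma}\label{lem:compare}
Let $(G_1,R_1)$ and $(G_2,R_2)$ be candidates, and let $\Delta=(G_1-G_2)/A$ satisfy $\|\Delta\|_*\le C$.

\emph{(a)} Fix finitely many smooth functions $\varphi_j$ supported in compact intervals $J_j$. Let $W>0$ be the largest absolute determinant formed from $d$ of the vectors $v_j$. If $x+\sum_jJ_jv_j$ lies in a fixed compact subset of $\cD_1$, then
\[
\Big|\int\Delta\Big(x+\sum_j\xi_jv_j\Big)\prod_j\varphi_j(\xi_j)\,\dd\xi\Big|\le C\big(\sqrt{V/W}+V/W\big).
\]

\emph{(b)} $|\Delta|\le C$ on $\cD_0$.
\end{lemma}

\begin{proof}
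Rounding a parallelepiped to the grid changes $\int_\Pi\Delta$ by $O(1/(nA))=o(V)$. So $|\int_\Pi\Delta|\le C\sqrt{V(|\Pi|+V)}$ for every parallelepiped in the compact set. Each $\varphi_j$ is an integral of indicators of subintervals of $J_j$ against a finite signed measure. Integrating first in the $d$ variables that define $W$ gives (a).

For (b) we use commutation of smoothers, as in \citet{GL08,GL09}. Let $Q_i=Q_{\theta B_{R_i}}$ with $\theta\le1$. By \eqref{eq:taylor}, the operator $(\mathrm{Id}-Q_1)(\mathrm{Id}-Q_2)$ maps both $G_i/A$ to $O(\theta^{\beta_1})$. Hence
\begin{equation}\label{eq:commute}
\Delta=(Q_1+Q_2-Q_1Q_2)\Delta+O(\theta^{\beta_1}).
\end{equation}
Apply (a) with a small fixed $\theta$.
\end{proof}

\paragraph{Second test.}
Define the non-random set of net frames
\[
S(G)=\big\{\bar R_1:(G_1,R_1)\text{ is a candidate and }\|G_1-G\|_*\le2C_0A\big\}.
\]
Approximating the normalized score in $L_2(p)$, choose $\chi\in C_c^\infty(\RR)$ such that $\EE\chi^2(\eps_1)<1$ and $\Phi(u)=\EE\chi(u+\eps_1)$ has derivative at least $\sqrt{(1-\eta)\cI}$ at $0$.

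Let $\Psi_n$ be increasing finite sets that exhaust the nonzero rational combinations of indicators of dyadic cubes in $\RR^d$. Let them grow so slowly that $|\Psi_n|\le\ln n$, and that each $\varphi\in\Psi_n$ is supported in $\{|z|\le\ln n\}$ and has $\|\varphi\|_\infty\le\|\varphi\|_2\ln n$. With $\varphi_O(x)=\varphi(B_O^{-1}(x-t))$, put
\[
\Lambda(G;O,\varphi,\nu)=\frac{\sum_{i=1}^n\varphi_O(X_i)\chi(Y_i-\nu)-n\,\EE\big[\varphi_O(X)\Phi(G(X)-\nu)\big]}{\big(n\ln n\;\EE\varphi_O^2(X)\big)^{1/2}}.
\]
Consider all $O\in S(G)$, all $\varphi\in\Psi_n$ with $\supp\varphi_O\subset\cD_0$, and all $\nu\in\mathbb Z/\ln n$ with $|\nu-G(t)|\le2/\ln n$. The candidate $(G,R)$ passes if, for each of these,
\begin{equation}\label{eq:test}
|\Lambda(G;O,\varphi,\nu)|<(\ln n)^{-1/4}+\mathbf 1\big\{\|B_R^{-1}B_O\|>\ln n\big\}\sqrt{\frac{2\ln|S(G)|}{\ln n}}.
\end{equation}

For these indices we have, uniformly,
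\begin{equation}\label{eq:flat}
G-\nu=o(1)\quad\text{on }\supp\varphi_O.
\end{equation}
Indeed, $O=\bar R_1$ for a candidate with $G_1=G+O(A)$ on $\cD_0$, and $G_1-G_1(t)=o(1)$ on this support by equicontinuity of the links.

Let $(G,R)$ be the true candidate. By \eqref{eq:flat}, for large $n$ the summands in $\Lambda$ have variance at most $\EE\varphi_O^2(X)$. Since $nV$ grows like a power of $n$, Bernstein's inequality gives $\PP(|\Lambda|\ge x)\le3n^{-x^2/2}$ for bounded $x$. By \eqref{eq:cell}, at most $C(\ln n)^{2d^2}$ net frames have $\|B_R^{-1}B_O\|\le\ln n$. The true candidate therefore fails \eqref{eq:test} with probability at most $(\ln n)^Ce^{-\sqrt{\ln n}/2}\to0$.

\paragraph{Reduction to a deterministic problem.}
Call a candidate \emph{accepted} if it passes both tests. Let $\hat F(t)$ be the midpoint of the range of $G(t)$ over accepted candidates. If there are none, use the candidates passing the first test, and if there are none of those either, put $\hat F(t)=0$. Each acceptance region is open in the space of the finitely many statistics used, so $\hat F(t)$ is measurable.

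Let $\Delta_n^*$ be the supremum of $(G(t)-G'(t))/A$ over all samples and all pairs of candidates accepted for that sample. If the true candidate passes only the first test, the error is $O(A)$ by Lemma~\ref{lem:compare}(b). In any case the error is at most $2L$. Consequently,
\begin{equation}\label{eq:diam}
\cR_n/A\le\tfrac12\Delta_n^*+o(1).
\end{equation}

\subsection{Proof of Theorem~\ref{th:all}}\label{sec:profiles}

Only the upper bound remains. Take a sequence of jointly accepted candidates $(G,R)$, $(G',R')$ along which $\Delta(t)\to\limsup\Delta_n^*$, where $\Delta=(G-G')/A$. Put $B=B_R$ and $B'=B_{R'}$. We pass to subsequences freely. Thus $R\to R_\infty$, $R'\to R'_\infty$, and
\[
\frac{2\ln|S(G)\cup S(G')|}{\ln n}\to\fe\le\cE_0 .
\]
By Lemma~\ref{lem:compare}(b), $\Delta(t+Bz)$ has a weak limit $b$ on $\Omega=\{z:t+R_\infty(0,\zl)\in\cD_0\}$. Likewise $-\Delta(t+B'z)$ has a weak limit $b'$. Put $\bar g(z)=g(t+R_\infty(0,\zl))$.

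We have $\bar R\in S(G)\cap S(G')$, and some $\nu$ is allowed for both candidates. Let $\varphi\in\bigcup_n\Psi_n$ have support in $\Omega$. By \eqref{eq:flat}, the mean value theorem, \eqref{eq:scale} and $B^{-1}B_{\bar R}\to I_d$,
\begin{equation}\label{eq:difference}
\lim\big|\Lambda(G';\bar R,\varphi,\nu)-\Lambda(G;\bar R,\varphi,\nu)\big|\ge\sqrt{1-\eta}\ \frac{|\int\varphi b\bar g|}{(\int\varphi^2\bar g)^{1/2}}.
\end{equation}
By \eqref{eq:test}, the left side is at most $\sqrt\fe$. Hence $\int_\Omega b^2\bar g\le\fe/(1-\eta)$.

\emph{Close frames.} If $B^{-1}B'$ is bounded, so is its inverse, because its determinant is $\pm1$. Both thresholds in \eqref{eq:test} then tend to $0$, and \eqref{eq:difference} gives $b=0$. In the coordinates $z$, the three kernels in \eqref{eq:commute} converge in $L_1$, and for small $\theta$ they are supported in $\Omega$. Hence $\Delta(t)\to0$, and there is nothing more to prove.

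\emph{Distant frames.} From now on $\|B^{-1}B'\|\to\infty$, and so also $\|B'^{-1}B\|\to\infty$. Let $v_0$ be an edge of $R'$ with $|B^{-1}v_0|\to\infty$. Let $v=\theta_nv_0$, where $\theta_n\to0$ so slowly that $|B^{-1}v|\to\infty$. Write
\[
\Delta=\frac{G-Q_vG}{A}-\frac{G'-Q_vG'}{A}+Q_v\Delta .
\]
The second term tends to zero uniformly, by \eqref{eq:taylor}. The third, evaluated at $t+Bz$, tends weakly to zero. This is Lemma~\ref{lem:compare}(a) for $v$ and the columns of $B$, for which $W/V\to\infty$. The first term, evaluated at $t+Bz$, is therefore locally bounded and has weak limit $b$. It depends only on $\zs$ and belongs to $(1+\|\phi\|_1)\cH$, so it converges locally uniformly. Since $b$ does not depend on $\phi$, it is a function of $\zs$ belonging to $2\cH$. The same applies to $b'$. By the choice of $\cD_0$,
\begin{equation}\label{eq:budget}
g_{R_\infty}\|b\|_2^2\le\frac{\fe}{(1-\eta)^2},\qquad g_{R'_\infty}\|b'\|_2^2\le\frac{\fe}{(1-\eta)^2}.
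\end{equation}
In \eqref{eq:commute}, $Q_1Q_2\Delta(t)\to0$ by Lemma~\ref{lem:compare}(a). Letting $n\to\infty$ and then $\theta\to0$, we obtain
\begin{equation}\label{eq:split}
\Delta(t)\to b(0)-b'(0).
\end{equation}
Now \eqref{eq:recovery} with $\lambda=2$, \eqref{eq:budget} and \eqref{eq:diam} give the upper bound as $\eta\to0$.

\emph{A single index.} If $m=1$, then $v_0$ must be long, and $\lambda=(B^{-1}v)_1$ satisfies $|\lambda|\to\infty$. As $G'$ is constant along $v$, we have $G(t+\xi v)=G'(t)+O(A)$ for bounded $\xi$. Therefore
\[
Q_vG(t+Bz)=\int\phi(\xi-z_1/\lambda)\,G(t+\xi v)\dd\xi=Q_vG(t)+o(A)
\]
locally uniformly. So $b\in\cH$, and likewise $b'\in\cH$. This removes the factor $2^{1/(2\gamma+1)}$.\qed

\subsection{Proof of Theorem~\ref{th:exact}}

We continue with distant frames. By \eqref{eq:diam}, \eqref{eq:split} and Section~\ref{sec:lower}, it suffices to prove
\begin{equation}\label{eq:goal}
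(1-\eta)\big(b(0)-b'(0)\big)\le2\kappa .
\end{equation}
For this we extract a background and a pattern from the two candidates.

Let $\cC$ be the set of candidates whose function is within $4C_0A$ of $G$ in $\|\cdot\|_*$. Their net frames include $S(G)\cup S(G')$, and Lemma~\ref{lem:compare} applies to any two of them. An \emph{edge} now means an edge of a member of $\cC$. Estimates ``near $t$'' are uniform on a fixed small ball about $t$, and $\theta>0$ is small and fixed.

\paragraph{Step 1: invariance along the long edges.}
Choose edges $v_1,\ldots,v_d$ whose absolute determinant is at least half of the supremum, and let $G_j$ be the function to which $v_j$ belongs. By Cramer's rule, every edge has bounded coordinates in this basis.

Let $\cY$ be the closed symmetric convex hull of the long edges, with $\cY=\{0\}$ if $m=d$. By John's ellipsoid theorem, there are orthogonal vectors $y_1,\ldots,y_d\in\cY$, possibly zero, such that $\cY\subset\sqrt d\sum_i[-y_i,y_i]$. For $\lambda\ge0$ set
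\[
y_i(\lambda)=\min\{\lambda,|y_i|^{-1}\}\,y_i,\qquad K_\lambda=\big(v_1,\ldots,v_d,y_1(\lambda),\ldots,y_d(\lambda)\big).
\]
Let $W(\lambda)$ be the largest absolute $d\times d$ minor of $K_\lambda$. Then $W(0)\le W(\lambda)\le1$, and $W(0)/V\to\infty$ because the frames are distant. Define
\[
\lambda^*=\inf\big\{\lambda\ge1:\ \lambda\ln^2n\ge\sqrt{W(\lambda)/V}\big\}\le V^{-1/2}.
\]

Let $\mathsf Q$ be $Q_{\theta K_\lambda}$, possibly with one factor $\phi(\xi)$ replaced by $\xi\phi(\xi)$. If $y$ is a long edge belonging to a function $\tilde G$, then $D_y\mathsf QG=D_y\mathsf Q(G-\tilde G)$. Expand $y$ in the basis $v_j$ and move the derivatives onto the kernels. Lemma~\ref{lem:compare}(a), followed by convexity in $y$, gives
\begin{equation}\label{eq:tilt}
|D_y\mathsf QG|\le C_\theta A\sqrt{V/W(\lambda)}\quad\text{near }t,\qquad y\in\cY.
\end{equation}
For all but finitely many $\lambda$, the derivative $\partial_\lambda Q_{\theta K_\lambda}G$ is a sum of at most $d$ terms $\theta D_{y_i}\mathsf QG$. By the definition of $\lambda^*$,
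\[
\int_0^{\lambda^*}\sqrt{\frac{V}{W(\lambda)}}\,\dd\lambda\le\sqrt{\frac{V}{W(0)}}+\frac{\ln\lambda^*}{\ln^2n}\to0,\qquad \lambda^*\sqrt{\frac{V}{W(\lambda^*)}}\to0 .
\]
Hence, near $t$,
\begin{equation}\label{eq:extend}
Q_{\theta K_{\lambda^*}}G=Q_{\theta K_0}G+o(A),\qquad D_yQ_{\theta K_{\lambda^*}}G=o(A)\quad(y\in\lambda^*\cY).
\end{equation}
Also $G=Q_{\theta K_0}G+O(A)$ near $t$, as we see by telescoping and using $G=G_j+O(A)$ and \eqref{eq:taylor} for the $j$-th factor. It follows that
\begin{equation}\label{eq:osc}
G(x+y)-G(x)=O(A)\qquad\text{for }y\in C\lambda^*\cY\text{ and }x,\,x+y\text{ near }t.
\end{equation}

\paragraph{Step 2: the background.}
We may assume that each $y_i(\lambda^*)$ converges. Denote those with nonzero limits by $w_{q+1},\ldots,w_d$. Since $\cY$ contains $d-m$ orthonormal vectors, $q\le m$. The other $y_i(\lambda^*)$ and the short edges tend to zero. Choose $w_1,\ldots,w_q$ among them so that $K=(w_1,\ldots,w_d)$ has absolute determinant at least half of the supremum.

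For each of these small vectors, the first $q$ coordinates in the basis $K$ are bounded by Cramer's rule, and the remaining coordinates then tend to zero. Long edges are bounded combinations of the $y_i(\lambda^*)$. Thus $K^{-1}$ is bounded on all edges and on the columns of $K_{\lambda^*}$. Conversely, the $w_j$ are bounded combinations of these columns. Hence $|\det K|\asymp W(\lambda^*)$, and we may assume $K^{-1}K_{\lambda^*}\to K_\infty$, a matrix of rank $d$. Let $\ell$ consist of the first $q$ rows of $K^{-1}$. Let $M$ and $M'$ be the limits of the first $m$ columns of $\ell B$ and $\ell B'$.

Fix a small $\theta_0>0$. For an integer $\rho\ge1$ and a function $\tilde G$ from $\cC$, put
\[
T_\rho=Q_{(\rho w_1,\ldots,\rho w_q,\ \theta_0w_{q+1},\ldots,\theta_0w_d)},\qquad \tilde G^\rho=(\tilde G-T_\rho\tilde G)/A.
\]
For fixed $\rho$, these functions are uniformly bounded near $t$. This follows by telescoping, using Lemma~\ref{lem:compare}(b), \eqref{eq:taylor} when $w_j$ is a short edge, and \eqref{eq:osc} otherwise. Along a diagonal subsequence, $G^\rho(t+Kx)$ has a bounded weak limit $U_\rho$ on $\RR^q\times\{x''\in\RR^{d-q}:|x''|<\theta_0\}$ for every $\rho$. Since $|\det K|/V\to\infty$, Lemma~\ref{lem:compare}(a) shows that every sequence $\tilde G$ from $\cC$ gives the same limit. Because $K_\infty$ has rank $d$,
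\begin{equation}\label{eq:unif}
Q_{\theta K_{\lambda^*}}G^\rho(t+Kx)\to Q_{\theta K_\infty}U_\rho(x)
\end{equation}
uniformly on any given compact subset of this domain, if $\theta$ is small enough.

If $w_j$ is one of the $y_i(\lambda^*)$, then \eqref{eq:extend} and \eqref{eq:unif} show, as $\theta\to0$, that $U_\rho$ does not depend on $x_j$. If $w_j$ is a short edge, we compute the limit from the function to which it belongs, and \eqref{eq:taylor} gives $\|U_\rho-Q_{\theta e_j}U_\rho\|_\infty\le C\theta^{\beta_1}$. So $U_\rho$ is a function on $\RR^q$, and it is the uniform limit of $Q_{\theta I_q}U_\rho$. In particular it is bounded and uniformly continuous.

\paragraph{Step 3: the background as seen from each frame.}
We claim that, weakly on the set where $|\zl|$ is small,
\begin{equation}\label{eq:trace}
G^\rho(t+Bz)\to U_\rho(M\zs)+b(\zs),\qquad G'^\rho(t+B'z)\to U_\rho(M'\zs)+b'(\zs).
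\end{equation}
Let $\langle u\rangle=\int u(t+Bz)\varphi(z)\dd z$, where $\varphi$ is a product of smooth univariate test functions. Recall the edge $v_0$ of $R'$. Put $G_0=G'$, $G_{d+1}=G$, $\mathsf Q_{-1}=\mathrm{Id}$ and $\mathsf Q_j=Q_{\theta v_0}\cdots Q_{\theta v_j}$. For $0\le j\le d$,
\[
\langle\mathsf Q_{j-1}G_j^\rho\rangle=\langle\mathsf Q_jG_j^\rho\rangle+O(\theta^{\beta_1})=\langle\mathsf Q_jG_{j+1}^\rho\rangle+O(\theta^{\beta_1})+o(1).
\]
The first equality holds because $v_j$ is an edge belonging to $G_j$. The second follows from Lemma~\ref{lem:compare}(a), since the directions of integration include $\theta v_0$ and the columns of $B$. Combining these equalities with \eqref{eq:extend},
\[
\langle G'^\rho\rangle=\langle Q_{\theta v_0}Q_{\theta K_{\lambda^*}}G^\rho\rangle+O(\theta^{\beta_1})+o(1).
\]
The function on the right is constant along the long edges of $R$, and $K^{-1}B(\zs,0)\to(M\zs,0)$. Using \eqref{eq:unif} and then letting $\theta\to0$, we find that $G'^\rho(t+Bz)\to U_\rho(M\zs)$ weakly. Finally, $G^\rho=G'^\rho+\Delta-T_\rho\Delta$, and $T_\rho\Delta\to0$ near $t$ by Lemma~\ref{lem:compare}(a). This proves the first limit in \eqref{eq:trace}.

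The proof of \eqref{eq:extend} and \eqref{eq:unif} applies equally to $G'$, so the second limit follows by symmetry.

\paragraph{Step 4: the H\"older constraints.}
Let $v$ be the $k$-th short edge of $R$. By the bounds on $K^{-1}v$, for large $n$ the operator $D_v^{l_k+1}T_\rho$ has norm at most $C\rho^{-l_k-1}$ on $L_\infty$, with $C$ independent of $\rho$. Splitting $G=Q_{\rho v}G+(G-Q_{\rho v}G)$ and using \eqref{eq:taylor}, we get
\[
\|D_v^{l_k+1}T_\rho G\|_\infty\le CA\rho^{\beta_k-l_k-1}.
\]
The $k$-th quotient of $T_\rho G/A$ along $v$ is also at most $\|\phi\|_1^d$. The same bounds hold for $G'$ and its edges. Passing to the weak limits of Steps 2 and 3, the triple $(U_\rho,b,b')$ satisfies
\[
\fq(\tau)\le1+C\min\{1,(\tau/\rho)^{\epsilon}\},\qquad \epsilon=\min_k(l_k+1-\beta_k).
\]
Here $\epsilon>0$ because no $\beta_k$ is an integer. For fixed $\rho$ the functions are bounded, so $\fq(\tau)\to0$ as $\tau\to\infty$ by interpolation. Averaging over $\rho$ gives, for any $\eta'>0$, a bounded uniformly continuous $U$ such that $(U,b,b')/(1+\eta')$ satisfies \eqref{eq:shape}.

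\paragraph{Step 5: the pattern.}
Take a singular value decomposition of $\ell$. After an orthogonal change of variables in $\RR^q$, which converges along a subsequence, $\ell=\diag(\sigma)P_n$ with $\sigma_1\ge\cdots\ge\sigma_q$ and $P_n\to P$. Since $\ell w_j=e_j$ and $w_j\to0$ for $j\le q$ before this change, all $\sigma_i\to\infty$. Also $\sigma_i\le C/h_1$, because $\ell B$ is bounded. So we may assume $\sigma_i=\delta^{-c_i+o(1)}$ with $c_i\ge0$.

The kernel of $\ell$ is spanned by the orthogonal vectors $w_{q+1},\ldots,w_d$, whose lengths are of order one. Thus $\prod_i\sigma_i\asymp1/|\det K|\asymp1/W(\lambda^*)$. Each $y_i$ either lies in this kernel or satisfies $y_i(\lambda^*)=\lambda^*y_i$. For every long edge $y$ it follows that
\[
|\ell y|\le C/\lambda^*\le C\ln^2n\,\sqrt{V/W(\lambda^*)}=\delta^{s(c)+o(1)}.
\]
Lemma~\ref{lem:count}(a) now applies to all frames from $\cC$ and gives $\fe\le\cE(c)$. If $\fe=0$, then $b=b'=0$ and \eqref{eq:goal} holds. So let $\fe>0$.

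We may assume that every $\sigma_ih_k$ converges in $[0,\infty]$. Moving each $c_i$ by $0$ or $\pm\eta'$, with $\eta'$ small, we obtain $\tilde c_1\ge\cdots\ge\tilde c_q$ such that $\tilde c_i>a_k$, $\tilde c_i=a_k$ or $\tilde c_i<a_k$ according as this limit is infinite, finite and positive, or zero. All $\tilde c_i$ are positive. For $m<d$ this holds because $\sigma_ih_d=\sigma_i\to\infty$. For $m=d$ it holds because $\sigma_i\ge1/(Ch_d)$.

The entries $(\ell B)_{ik}=\sigma_ih_k(P_nR)_{ik}$ are bounded. Hence $(PR_\infty)_{ik}=0$ if $\tilde c_i>a_k$, and $M_{ik}=0$ if $\tilde c_i<a_k$. If $\tilde c_i=a_k$, then $M_{ik}=\lambda_i(PR_\infty)_{ik}$, where $\lambda_i=\lim\sigma_ih_k$ depends only on $i$. The same relations hold for $(R'_\infty,M')$, with the same $\lambda_i$. Rescaling the arguments of $U$ removes the $\lambda_i$. Both pairs are then adapted to $(\tilde c,P)$.

Since $\cE$ is continuous, $\cE(\tilde c)\ge\fe-C\eta'$. By \eqref{eq:budget} and Step 4, a multiple of $(U,b,b')$ is admissible in Definition~\ref{def:kappa}, with a factor that tends to $1-\eta$ as $\eta'\to0$. This proves \eqref{eq:goal}. Letting $\eta\to0$ completes the proof.\qed

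\subsection{Proof of Proposition~\ref{prop:two}}

For $\lambda,\vartheta>0$ let $b_{\lambda,\vartheta}(z)=(\lambda-|z_1|^{\beta_1}-\vartheta|z_2|^{\beta_2})_+$. By dilation,
\begin{equation}\label{eq:tent}
g_*\|b_{\lambda,\vartheta}\|_2^2\le E\iff\lambda\le\omega\big(\vartheta^{1/\beta_2}E/g_*\big)^\alpha.
\end{equation}
Denote the asserted value of $\kappa$ by $\lambda_0$. If $q=2$ and $c_2=a_2$, then $s(c)=(a_1-c_1)/2$, the minimum in \eqref{eq:E} is attained at $j=1$, and
\begin{equation}\label{eq:half}
\cE(c)=\tfrac d2(a_1-c_1).
\end{equation}

\emph{Lower bound.} Take $c=(a_2,a_2)$ and $P=(I_2,0)$. Let $R$ exchange the first two coordinates and let $R'=I_d$. The adapted matrices are $M=(0,e_1)$ and $M'=(0,e_2)$. With $u(\xi)=\min\{|\xi|^{\beta_2},\lambda_0\}$, take the saddle $U(x)=u(x_1)-u(x_2)$ and $b=-b'=b_{\lambda_0,2}$. Then
\[
(U\circ M+b)(z)=-(U\circ M'+b')(z)=\max\big\{u(z_2),\ \lambda_0-|z_1|^{\beta_1}-|z_2|^{\beta_2}\big\},
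\]
which belongs to $\cH$. By \eqref{eq:tent} and \eqref{eq:half} the triple is admissible, so $\kappa\ge\lambda_0$.

\emph{Upper bound.} Suppose first that $q=2$ and $c_2=a_2$. If $c_1=a_1$, then $b=b'=0$ by \eqref{eq:half}. Otherwise the first columns of $M$ and $M'$ vanish. Then $|b|\ge b_{|b(0)|,2}$, so $|b(0)|\le\lambda_0$ by \eqref{eq:tent} and \eqref{eq:half}. The same bound holds for $b'$.

For every other pattern, only the first rows of $M$ and $M'$ can be nonzero. Their first entries both vanish if $c_1<a_1$, and both have modulus one if $c_1=a_1$. Choose a diagonal sign matrix $\Sigma$ such that $M$ and $M'\Sigma$ have equal first entries, and second entries whose product is nonnegative. Then $|U(Mz)-U(M'\Sigma z)|\le|z_2|^{\beta_2}$; for $q=0$ this is trivial. By \eqref{eq:shape}, the function $\tilde b(z)=\frac12\big(b(z)-b'(\Sigma z)\big)$ satisfies
\[
\tilde b(z)\ge\tilde b(0)-|z_1|^{\beta_1}-\tfrac32|z_2|^{\beta_2},\qquad g_*\|\tilde b\|_2^2\le\cE_0 .
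\]
By \eqref{eq:tent}, $\tilde b(0)\le(3/2)^{\alpha/\beta_2}\kappa_0$. Since $\cE_0\le d(a_1+a_2)$, the hypothesis on $\bbeta$ gives $(3/2)^{\alpha/\beta_2}\kappa_0\le\lambda_0$. Hence $\kappa=\lambda_0>\kappa_0$.\qed

%% =====================================================================
\section{Discussion}\label{sec:discussion}
%% =====================================================================

\paragraph{Integer smoothness.}
If $m\ge2$ and some $\beta_k$ is an integer, we obtain the constant only within the bounds of Theorem~\ref{th:all}. The averaging argument fails in that case. A polynomial background of degree $\beta_k$ has a quotient that does not vanish at small steps, and the variational problem may have to include such terms.

\paragraph{The value of the constant.}
Definition~\ref{def:kappa} involves neither $n$, $L$, $r$ nor the noise. We have reduced it to classical optimal recovery for $m=1$ and solved it in the range of Proposition~\ref{prop:two}. We do not know which pattern is optimal in general.

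\paragraph{Assumptions and computation.}
The lower bounds of \citet{Ser26} allow the design density to vanish near $t$, so a matching upper bound needs a further condition such as Assumption~\ref{ass:design}. Our estimator uses $\bbeta$, $L$, $g$ and $p$, and it searches over the whole class. Whether the constant can be attained without this knowledge, or by an efficient algorithm, is open.

\end{document}
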